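# Weakly regularized mean-field Markov games via Best Response flow with warm-up

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-player zero-sum Markov games in which both players use softmax policies given by mean-field two-layer networks, with the parameter distributions regularized by relative entropy with weight $\sigma$. This min-max problem is non-convex-non-concave, and the Best Response flow was known to solve it only for large $\sigma$. We treat the regime $\sigma\to0$. The networks start from a centred prior and the cost is switched on gradually. The only structural assumption is that the quantal response equilibria met along the way are representable with bounded relative entropy.

We prove that for all small $\sigma$ the problem has a unique global mixed Nash equilibrium, and that the flow converges to it exponentially fast for arbitrary learning rates. In the game with policy entropy, this equilibrium has exploitability $O(\sigma)$, and decreasing $\sigma$ gives last-iterate exploitability $O(t^{-2})$. No Bellman completeness, concentrability or separation of the players' timescales is needed.

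The assumption holds for tanh networks with Gaussian prior whenever the cost and transition density are smooth on compact state and action spaces. For such games, a game-dependent schedule drives the exploitability in the unregularized game to zero. For bounded neurons we also analyse a finite-width, discrete-time scheme. For bounded Lipschitz neurons and Gaussian priors we prove convergence of mean-field Langevin descent-ascent with warm-up. An example shows that the warm-up cannot be omitted. Gradients are exact throughout, and the threshold on $\sigma$ is not explicit.

## 1 Introduction

We are concerned with the problem
$$\min_{\nu}\max_{\mu}F^\sigma_\beta(\nu,\mu),\qquad F^\sigma_\beta(\nu,\mu):=F_\beta(\nu,\mu)+\sigma\,\mathrm{KL}(\nu|\xi)-\sigma\,\mathrm{KL}(\mu|\rho),\tag{1}$$
where $\nu,\mu\in\mathcal P(\mathbb R^d)$ have finite relative entropy with respect to priors $\xi,\rho$, and $F_\beta$ is the value of a Markov game played by two infinitely wide networks.

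The game has Polish state and action spaces $S,A$, a transition kernel $P(\mathrm ds'|s,a,b)$ and a bounded measurable cost $c(s,a,b)$. We also fix a discount factor $\delta\in[0,1)$, an initial law $\gamma\in\mathcal P(S)$, a reference measure $\eta\in\mathcal P(A)$ and temperatures $\tau_1,\tau_2>0$. For stationary Markov policies $\pi,\zeta$ and a cost scale $\beta\ge0$, put
$$V_\beta^{\pi,\zeta}(s):=\mathbb E_s^{\pi,\zeta}\sum_{n\ge0}\delta^n\Big(\beta c(s_n,a_n,b_n)+\tau_1\mathrm{KL}(\pi(\cdot|s_n)|\eta)-\tau_2\mathrm{KL}(\zeta(\cdot|s_n)|\eta)\Big),$$
and write $V_\beta^{\pi,\zeta}(\gamma)$ for its $\gamma$-average. A bounded logit $x(s,a)$ defines the policy $\pi_x(\mathrm da|s)\propto e^{x(s,a)}\eta(\mathrm da)$. Given neurons $f,g:\mathbb R^d\to B_b(S\times A)$, we set
$$f_\nu:=\int f(\theta)\,\nu(\mathrm d\theta),\qquad g_\mu:=\int g(\theta)\,\mu(\mathrm d\theta),\qquad F_\beta(\nu,\mu):=V_\beta^{\pi_{f_\nu},\pi_{g_\mu}}(\gamma).$$

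Lascu and Majka [12] studied (1) with $\beta=1$, using the Best Response flow of [5, 13].

**Definition 1.1 (Best Response operators).** For $\beta\ge0$ and $\sigma>0$, let
$$\Psi_{\beta,\sigma}[\nu,\mu]\propto\exp\Big(-\frac1\sigma\frac{\delta F_\beta}{\delta\nu}(\nu,\mu,\cdot)\Big)\xi,\qquad \Phi_{\beta,\sigma}[\nu,\mu]\propto\exp\Big(\frac1\sigma\frac{\delta F_\beta}{\delta\mu}(\nu,\mu,\cdot)\Big)\rho.$$

They showed that for large $\sigma$ this pair is a Wasserstein contraction, and deduced convergence to a unique mixed Nash equilibrium (MNE), that is, a saddle point of (1). Their condition makes $\sigma$ exceed twice the supremum of the flat derivatives. The densities of the MNE with respect to the priors then lie between $1/e$ and $e$, so the learned policies need not be good ones.

The quantity one wants to make small is the *exploitability*
$$\mathcal E_\beta(\pi,\zeta):=\sup_{\zeta'}V_\beta^{\pi,\zeta'}(\gamma)-\inf_{\pi'}V_\beta^{\pi',\zeta}(\gamma).$$
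Here the deviations range over all stationary Markov policies, whether or not a network represents them. Making $\mathcal E_\beta$ small requires small $\sigma$. In that regime even the existence of a saddle point of (1) is unclear.

We address this regime by letting the parameters depend on time:
$$\begin{cases}\mathrm d\nu_t=\alpha_\nu\big(\Psi_{\beta_t,\sigma_t}[\nu_t,\mu_t]-\nu_t\big)\mathrm dt,\\ \mathrm d\mu_t=\alpha_\mu\big(\Phi_{\beta_t,\sigma_t}[\nu_t,\mu_t]-\mu_t\big)\mathrm dt,\end{cases}\qquad(\nu_0,\mu_0)=(\xi,\rho),\quad\beta_0=0.\tag{2}$$
The learning rates $\alpha_\nu,\alpha_\mu>0$ are arbitrary. We call the initial increase of $\beta_t$ the *warm-up*.

The main observation is that the non-convexity of the value, as a function of the logits, is controlled by the size of the advantage functions. These vanish at equilibrium. Hence the value is convex-concave in a uniform neighbourhood of the equilibrium logits, whose size does not depend on $\sigma$. We show that the flow stays in this neighbourhood as it moves with $\beta_t$.

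### 1.1 Policy optimization in Markov games

For a single agent with a mean-field softmax policy, Agazzi and Lu [1] proved optimality of the limit of policy gradient under expressivity assumptions, provided the limit exists. Exponential convergence for large $\sigma$ was obtained in [10], and an actor-critic method was analysed in [23]. For log-linear policies, Chen, Šiška and Szpruch [6] prove linear convergence assuming that the $Q$-function of *every* policy is representable. Without such a completeness condition, policy gradient can have spurious local minima [3].

In tabular zero-sum games, convergence is known for policy gradient with two timescales [8, 24] and for optimistic methods [4]. With function approximation, the guarantees of [25] involve concentrability coefficients, and those of [7] use a Bellman completeness condition and two timescales. The mean-field method of [11] optimizes unparametrized policies state by state. Patel and Vlatakis-Gkaragkounis [16] treat wide networks near initialization, in finite-sample games that are convex-concave in the network outputs.

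Several of our ingredients have precedents.

- Tracing quantal response equilibria from $\beta=0$ goes back to McKelvey and Palfrey [14]. Zeng, Doan and Romberg [24] use a decreasing temperature to keep tabular two-timescale descent-ascent near equilibrium. This is the closest earlier strategy.
- Our Lyapunov function is a weighted version of the one in [13], which descends from [9]. Unequal learning rates in finite games are studied in [18].
- The local stability argument in Section 2.3 is that of Wang and Chizat [22]; see also [19].

### 1.2 Our contribution

The positive results below assume centred priors and that the equilibria for $\beta\in[0,\beta_*]$ are representable (Assumptions 2.1 and 2.2).

- For all small $\sigma$, problem (1) has a unique global MNE, with exploitability $O(\sigma)$ (Theorem 2.3). After a warm-up of length $O(\sigma^{-1/2})$, the flow converges to it at rate $\min\{\alpha_\nu,\alpha_\mu\}$. Decreasing $\sigma$ removes the bias at rate $O(t^{-2})$ (Theorem 2.4). Without the warm-up the conclusion can fail (Proposition 2.5).
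- The assumptions hold for a fixed tanh network with Gaussian prior in every smooth game on compact spaces (Proposition 2.7). For these games, a suitable schedule solves the unregularized game (Theorem 2.8).
- For bounded Lipschitz neurons and Gaussian priors, Langevin descent-ascent with warm-up reaches the same MNE for arbitrary learning rates (Theorem 2.9). For bounded neurons, we bound the number of steps and neurons of a discrete scheme that uses exact Gibbs samples (Theorem 2.10).

To our knowledge, these are the first guarantees of arbitrarily small exploitability for mean-field softmax policies in Markov games.

## 2 Assumptions and main results

### 2.1 Notation and main results

For a pair $w=(\nu,\mu)$ we write $\mathcal H(w):=\mathrm{KL}(\nu|\xi)+\mathrm{KL}(\mu|\rho)$ and $\mathcal E_\beta(w):=\mathcal E_\beta(\pi_{f_\nu},\pi_{g_\mu})$. Divergences between pairs are sums over the two components. Let $\alpha:=\min\{\alpha_\nu,\alpha_\mu\}$ and $\tau:=\min\{\tau_1,\tau_2\}$. Fix $\beta_*>0$; the setting of [12] corresponds to $\beta_*=1$.

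A pair of policies with bounded logits is a *quantal response equilibrium* (QRE) at scale $\beta$ if, with $Q=\beta c+\delta PV_\beta^{\pi,\zeta}$, we have for all $s$
$$\pi(\mathrm da|s)\propto e^{-\frac1{\tau_1}\int Q(s,a,b)\zeta(\mathrm db|s)}\eta(\mathrm da),\qquad\zeta(\mathrm db|s)\propto e^{\frac1{\tau_2}\int Q(s,a,b)\pi(\mathrm da|s)}\eta(\mathrm db).\tag{3}$$

**Assumption 2.1 (Networks).** The maps $f,g:\mathbb R^d\to B_b(S\times A)$ are continuous for the supremum norm, and $f_\xi=g_\rho=0$. The function $\Lambda(\theta):=\|f(\theta)\|_\infty+\|g(\theta)\|_\infty$ satisfies $\int e^{t\Lambda}\,\mathrm d(\xi+\rho)<\infty$ for all $t>0$.

**Assumption 2.2 (Representable equilibria).** There is $H<\infty$ such that, for each $\beta\in[0,\beta_*]$, some pair $\bar w_\beta$ with $\mathcal H(\bar w_\beta)\le H$ induces a QRE at scale $\beta$.

The constants $\sigma_*,\kappa\in(0,1]$ and $C$ below may depend on the game, the networks, the priors, $\beta_*$ and the learning rates. They do not depend on $\sigma$, $\beta$ or $t$.

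**Theorem 2.3 (Existence and uniqueness of the MNE).** *Let Assumptions 2.1, 2.2 hold. There are $\sigma_*$ and $C$ such that, for all $\sigma\in(0,\sigma_*]$ and $\beta\in[0,\beta_*]$, problem (1) has a unique global MNE $w^*_{\beta,\sigma}$. Moreover, $\mathcal E_\beta(w^*_{\beta,\sigma})\le C\sigma$.*

**Theorem 2.4 (Convergence of (2) in the weakly regularized regime).** *Let Assumptions 2.1, 2.2 hold and let $\alpha_\nu,\alpha_\mu>0$. There are $\sigma_*,\kappa,C$ with the following property. Let $\beta_t\in[0,\beta_*]$ and $\sigma_t\in(0,\sigma_*]$ be Lipschitz in $t$, with $\beta_0=0$ and, for almost all $t$,*
$$|\dot\beta_t|\le\kappa\,\sigma_t^{1/2},\qquad0\le-\dot\sigma_t\le\kappa\,\sigma_t^{3/2}.\tag{4}$$

*(i) The flow (2) has a unique global solution $w_t$, and $\mathcal E_{\beta_t}(w_t)\le C\sigma_t$ for all $t\ge0$.*

*(ii) If $(\beta_t,\sigma_t)=(\beta,\sigma)$ for $t\ge T$, then $\mathrm{KL}(w_t|w^*_{\beta,\sigma})\le e^{-\alpha(t-T)}$ for $t\ge T$.*

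For constant $\sigma$, the warm-up can be completed at time $T=\beta_*/(\kappa\sqrt\sigma)$. If we then take $\sigma_t=(\sigma^{-1/2}+\kappa(t-T)/2)^{-2}$, part (i) gives
$$\mathcal E_{\beta_*}(w_t)=O(t^{-2}).$$
For constant $\sigma$ one does not need to know $\kappa$, since $\beta_t=\min\{\sigma t,\beta_*\}$ satisfies (4) once $\sigma$ is small. The threshold $\sigma_*$ comes from a compactness argument, and we make no claim about its size.

Markov Decision Processes (MDPs) are the special case in which $g=0$ and $c,P$ do not depend on $b$. The warm-up is needed already there.

**Proposition 2.5 (The warm-up cannot be omitted).** *There is an MDP with three states and two actions, together with a network satisfying Assumptions 2.1, 2.2 for $\beta_*=1$, with the following property. For all small $\sigma$ and all learning rates, the Best Response flow started at $(\xi,\rho)$ with $(\beta_t,\sigma_t)\equiv(1,\sigma)$ satisfies $\mathcal E_1(w_t)\ge8$ for all $t$.*

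### 2.2 Smooth Markov games

**Assumption 2.6.** The sets $S$ and $A$ are compact subsets of Euclidean spaces, and $\eta$ has full support in $A$. There is a finite measure $\lambda$ such that $P(\mathrm ds'|s,a,b)=\mathsf p(s'|s,a,b)\lambda(\mathrm ds')$. As functions of $(s,a,b)$, both $c$ and $\mathsf p$ extend smoothly to the whole Euclidean space, with derivatives of each order $k\ge0$ bounded uniformly in $(s',s,a,b)$.

This includes all finite games with $\eta$ of full support. There is no condition on $\gamma$ and no lower bound on $\mathsf p$. We take $\xi=\rho$ standard Gaussian and
$$f(\theta)(s,a)=g(\theta)(s,a)=\theta_0\tanh\big(\theta_1\cdot(s,a)+\theta_2\big).\tag{5}$$

**Proposition 2.7.** *Under Assumption 2.6, the network (5) satisfies Assumptions 2.1, 2.2 for every $\beta_*$. The same holds for the bounded Lipschitz neurons obtained by replacing $\theta_0$ with $R\tanh\theta_0$, if $R$ is large enough depending on the game and $\beta_*$.*

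Dividing $V_\beta$ by $\beta$ gives the game with cost $c$ and temperatures $\tau_i/\beta$. Continuing the warm-up therefore removes the policy entropy as well. Let $\mathcal E^{\rm unreg}$ denote exploitability in the game with cost $c$ and no entropy terms.

**Theorem 2.8 (The unregularized game).** *Let Assumption 2.6 hold and use the network (5). For any learning rates there is a schedule $\beta_t\uparrow\infty$, $\sigma_t\downarrow0$, depending on the game, for which the solution of (2) satisfies $\mathcal E^{\rm unreg}(w_t)\to0$.*

### 2.3 Comparison to the Wasserstein gradient flow

Noisy policy gradient, run independently by both players, has as its mean-field model the system
$$\begin{aligned}\partial_t\nu_t&=\alpha_\nu\nabla\cdot\Big(\nu_t\nabla\Big(\frac{\delta F_{\beta_t}}{\delta\nu}+\sigma\log\frac{\mathrm d\nu_t}{\mathrm d\xi}\Big)\Big),\\ \partial_t\mu_t&=\alpha_\mu\nabla\cdot\Big(\mu_t\nabla\Big(-\frac{\delta F_{\beta_t}}{\delta\mu}+\sigma\log\frac{\mathrm d\mu_t}{\mathrm d\rho}\Big)\Big).\end{aligned}\tag{6}$$
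At small noise, flows of this type can oscillate even for bilinear objectives [15]. In our setting the warm-up prevents this.

**Theorem 2.9 (Langevin descent-ascent).** *Let Assumptions 2.1, 2.2 hold, with $f,g$ bounded and Lipschitz and $\xi=\rho$ standard Gaussian. Fix $\sigma\in(0,\sigma_*]$ and $\alpha_\nu,\alpha_\mu>0$. For all sufficiently large $n\in\mathbb N$ and $T_0>0$, the solution of (6) with $w_0=(\xi,\rho)$ and*
$$\beta_t=\beta_*\min\{1,\lceil t/T_0\rceil/n\}$$
*converges exponentially fast to $w^*_{\beta_*,\sigma}$ in $\chi^2$-divergence.*

Here the rate we obtain depends on $\sigma$, in particular through a Poincaré constant. The rate in Theorem 2.4(ii) is independent of $\sigma$.

### 2.4 Numerical scheme

Let $T=\beta_*/(\kappa\sqrt\sigma)$, $\beta_t=\kappa\sqrt\sigma\,t$ and $h=T/K$. The Best Responses depend on $(\nu,\mu)$ only through the logits, so they can be evaluated at finite networks. Start from $\hat x_0=\hat y_0=0$. At step $k=0,\dots,K-1$, draw $\theta_k^1,\dots,\theta_k^N$ independently from $\Psi_{\beta_{kh},\sigma}$ evaluated at $(\hat x_k,\hat y_k)$, and set
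$$\hat x_{k+1}=e^{-\alpha_\nu h}\hat x_k+\frac{1-e^{-\alpha_\nu h}}N\sum_{i=1}^Nf(\theta_k^i).$$
Update $\hat y_k$ in the same way using $\Phi$, $g$ and $\alpha_\mu$. The output is a pair of networks of width $KN$.

**Theorem 2.10 (Finite width and discrete time).** *Let Assumptions 2.1, 2.2 hold with $f,g$ bounded. There is $C$ such that the following holds for all $\sigma\in(0,\sigma_*]$ and $\epsilon\in(0,1)$. If*
$$K\ge C\sigma^{-2},\qquad KN\ge C\sigma^{-7/2}\log(4K/\epsilon),$$
*then $\mathcal E_{\beta_*}(\pi_{\hat x_K},\pi_{\hat y_K})\le C\sigma$ with probability at least $1-\epsilon$.*

The theorem counts exact samples from the Best Responses. It does not bound the cost of producing them.

## A Proofs of the main results in Section 2

The proofs use the auxiliary results of Appendices B and C. Appendix C relies only on the notation below, and Appendix B relies only on Appendix C.

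A pair of bounded logits $z=(x,y)$ determines policies $\pi=\pi_x$, $\zeta=\pi_y$ and a state transition kernel $P_z$. Put
$$J_\beta(z):=V_\beta^{\pi,\zeta}(\gamma),\qquad m_z:=\sum_{n\ge0}\delta^n\gamma P_z^n.$$
The policy densities are bounded above and away from zero, so every $m_z$ is equivalent to $m_0$.

Subtracting from a logit its $\eta$-average over actions does not change the policy, and we identify each logit with this centred version. Let $Z$ be the Banach space of pairs of centred functions in $L^\infty(m_0\otimes\eta)$, with the maximum norm $|\cdot|$. Since $\delta m_0P_0\le m_0$, the operator $\delta P$ maps $L^\infty(m_0)$ into $L^\infty(m_0\otimes\eta\otimes\eta)$ with norm at most $\delta$. By the Neumann series, $V_\beta^{\pi,\zeta}\in L^\infty(m_0)$ and $J_\beta(z)$ are smooth functions of $(\beta,z)$, with derivatives bounded on bounded sets.

We write $E$ for expectation under $\pi(\cdot|s)\otimes\zeta(\cdot|s)$. For $h=(h_1,h_2)\in Z$, set $\tilde h_1=h_1(s,a)-Eh_1$, $\tilde h_2=h_2(s,b)-Eh_2$ and $\tilde h=\tilde h_1+\tilde h_2$. Define
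$$\|h\|_z^2:=\int E[\tilde h^2]\,\mathrm dm_z=\int E[\tilde h_1^2+\tilde h_2^2]\,\mathrm dm_z,\qquad h^-:=(h_1,-h_2).$$
Then $\|\cdot\|_z$ is a norm on $Z$, and $\|h\|_z\le C|h|$.

Let $z(w):=(f_\nu,g_\mu)$ and $\bar z_\beta=(\bar x_\beta,\bar y_\beta):=z(\bar w_\beta)$. By the chain rule, the Best Responses at logits $z$ are $\Psi\propto e^{-p/\sigma}\xi$ and $\Phi\propto e^{-q/\sigma}\rho$, where
$$p(\theta):=DJ_\beta(z)[(f(\theta),0)],\qquad q(\theta):=-DJ_\beta(z)[(0,g(\theta))].$$
They are well defined because $|p|,|q|\le C\Lambda$. We write $\mathcal R[z]:=(\Psi,\Phi)$ and define the gap
$$G(w):=\sigma\,\mathrm{KL}\big(w\,|\,\mathcal R[z(w)]\big).$$
Throughout, $r$ is the radius from Lemma C.1, decreased so that $\delta e^{4r}<1$.

**Proof of Theorem 2.4(i).** System (2) is equivalent to an ordinary differential equation for $z_t=z(w_t)$ in $Z$, from which $w_t$ is recovered by Duhamel's formula. By Assumption 2.1, the right-hand side of this equation is bounded and Lipschitz on bounded sets, locally uniformly in time. So there is a unique maximal solution.

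By Lemma C.2, $z_0=0=\bar z_0$. Thus $p=q=0$ initially, and the function $W$ of Proposition B.2 satisfies $W_0=0$. That proposition shows that (B.4) holds as long as the solution exists. Hence $z_t$ stays bounded and the solution is global. Since $G(w_t)\le W_t$, Lemma B.1 gives the exploitability bound. ∎

**Proof of Theorems 2.3 and 2.4(ii).** Fix $\beta$ and $\sigma\le\sigma_*$.

*Step 1: Convergence to a fixed point.* Let $w,w'$ have finite entropy and logits $z,z'$ within distance $r$ of $\bar z_\beta$. Add (B.1) to the same identity with $w$ and $w'$ exchanged. By (B.2),
$$\sigma\,\mathrm{KL}(w'|\mathcal R[z])\le G(w)+G(w').\tag{A.1}$$
In particular, there is at most one fixed point of the Best Response map with logits in this ball.

Take any schedule as in Theorem 2.4(ii); one exists for every $(\beta,\sigma)$. By Proposition B.2,
$$G(w_t)\le W_t\le\sigma e^{-\alpha(t-T)}\qquad(t\ge T).$$
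By (A.1) and Pinsker's inequality, both $w_t$ and $w_{t'}$ are close to $\mathcal R[z_t]$ in total variation when $t,t'$ are large. So $w_t$ converges in total variation to a pair $w^*$.

By lower semicontinuity, $\mathcal H(w^*)\le H+1$. By Lemma C.3, $z_t\to z^*=(x^*,y^*):=z(w^*)$. Therefore $w^*=\mathcal R[z^*]$ and $|z^*-\bar z_\beta|\le r/2$. Lemma B.1 gives $\mathcal E_\beta(w^*)\le C\sigma$. Applying (A.1) to $(w^*,w_t)$ gives $\mathrm{KL}(w_t|w^*)\le e^{-\alpha(t-T)}$.

*Step 2: Competitors are close to the equilibrium.* Suppose that $F_\beta^\sigma(\nu,\mu^*)\le F_\beta^\sigma(\nu^*,\mu^*)$. Then
$$\sigma\,\mathrm{KL}(\nu|\xi)\le\sigma(H+1)+\mathcal E_\beta(w^*)\le C\sigma,\qquad J_\beta(f_\nu,y^*)\le J_\beta(z^*)+\sigma(H+1).$$
We claim that, after decreasing $\sigma_*$, this forces $|f_\nu-\bar x_\beta|\le r$.

Otherwise there are counterexamples with $\sigma_n\to0$ and $\beta_n\to\beta$. By Lemmas B.1, C.2 and C.3, we have $z_n^*\to\bar z_\beta$ and, along a subsequence, $f_{\nu_n}\to x$. The limit satisfies $|x-\bar x_\beta|\ge r$ and $J_\beta(x,\bar y_\beta)\le J_\beta(\bar z_\beta)$. This contradicts (C.3), whose right-hand side is positive when $x\ne\bar x_\beta$.

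*Step 3: Global optimality.* By Lemma C.1(ii), $J_\beta(\cdot,y^*)$ is convex on the ball of radius $r$ about $\bar x_\beta$. For $\nu$ as in Step 2, it follows that
$$\begin{aligned}0\ge F_\beta^\sigma(\nu,\mu^*)-F_\beta^\sigma(\nu^*,\mu^*)&\ge DJ_\beta(z^*)[(f_\nu-x^*,0)]+\sigma\,\mathrm{KL}(\nu|\xi)-\sigma\,\mathrm{KL}(\nu^*|\xi)\\&=\sigma\,\mathrm{KL}(\nu|\nu^*).\end{aligned}$$
Thus $\nu^*$ is the unique global minimizer against $\mu^*$. By symmetry, $\mu^*$ is the unique global maximizer against $\nu^*$. Saddle points are interchangeable, so $w^*$ is the only MNE. ∎

**Proof of Proposition 2.5.** Let $S=\{1,2,\dagger\}$, $A=\{0,1\}$, $\delta=1/2$ and $\tau_1=\tau_2=1$. Put $\eta(1)=\varepsilon:=e^{-16}$ and start in state 1. In state 1, action 0 leads to $\dagger$ and action 1 leads to state 2. State 2 leads to $\dagger$, which is absorbing. The only non-zero costs are $c(2,0)=2$ and $c(2,1)=-64$.

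Let $\mathcal K\subset\mathbb R^2$ be the convex hull of $v=(-\frac12,0)$ and $[-\frac13,64]\times[-1,128]$, and let $\Pi$ be the projection onto $\mathcal K$. Set $f(\theta)(s,a)=a\,\Pi_s(\theta)$ for $s=1,2$, and $f=0$ at $\dagger$. Since $0$ is interior to $\mathcal K$, we can choose $\xi$ with a positive continuous density and $\int\Pi\,\mathrm d\xi=0$. We identify logits with points $x\in\mathcal K$.

The optimal logits at scale $\beta\in[0,1]$ are
$$x_2=66\beta,\qquad x_1=\tfrac12\log\big((1-\varepsilon)e^{-2\beta}+\varepsilon e^{64\beta}\big)\in[-\tfrac14,32].$$
The lower bound follows by treating $\beta\le\frac14$ and $\beta\ge\frac14$ separately. The uniform law on the disc of radius $1/12$ about this point represents it with uniformly bounded entropy. So Assumption 2.2 holds.

Now let $\beta=1$. Let $p_s$ be the probability of action 1 in state $s$, and let $\mathrm{kl}(p_s)$ be the corresponding entropy relative to $\eta$. Then
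$$J_1=\mathrm{kl}(p_1)+\tfrac12p_1V(2),\qquad V(2)=2-66p_2+\mathrm{kl}(p_2),$$
$$\partial_1J_1=p_1(1-p_1)\big(x_1+\tfrac12V(2)\big),\qquad\partial_2J_1=\tfrac12p_1p_2(1-p_2)(x_2-66).$$
On $\mathcal K':=\mathcal K\cap\{x_1\le1,\ x_2\le1\}$ we have $p_s\le e^{-15}$. Hence $\partial_1J_1\ge p_1/4$ and $|\partial_2J_1|\le34e^{-15}p_1$ there. For every vertex $k\ne v$ of $\mathcal K$,
$$\nabla J_1\cdot(k-v)\ge p_1\big(\tfrac1{24}-34\cdot128\,e^{-15}\big)\ge p_1/25,$$
and $p_1$ is bounded away from zero on $\mathcal K'$.

By Laplace's principle, $\int\Pi\,\mathrm d\Psi\to v$ as $\sigma\to0$, uniformly over $x\in\mathcal K'$. For small $\sigma$, the convex set $\mathcal K'$ is therefore invariant under the flow, and it contains the initial point $0$. On $\mathcal K'$ we have $J_1\ge0$. The optimal $x_1$ is at least 24, so $\min J_1\le-\log(\varepsilon e^{24})=-8$. ∎

**Proof of Proposition 2.7.** Assumption 2.1 is immediate.

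*Step 1: The equilibrium logits are smooth.* For a continuous kernel $Q$ on $A\times A$, consider the system
$$x=-\frac1{\tau_1}\int Q(\cdot,b)\,\pi_y(\mathrm db),\qquad y=\frac1{\tau_2}\int Q(a,\cdot)\,\pi_x(\mathrm da)\tag{A.2}$$
in $C(A)^2$. Schauder's theorem gives a solution. By the argument of Lemma C.2, it is unique and locally Lipschitz in $Q$.

The value of this regularized one-stage game is 1-Lipschitz in $Q$. So the map sending $V\in C(S)$ to the statewise value of $\beta c+\delta PV$ is a $\delta$-contraction. Its fixed point gives a QRE with $\|V\|_\infty\le\beta\|c\|_\infty/(1-\delta)$. By Assumption 2.6, the corresponding $Q$ extends smoothly to the whole space, with derivative bounds uniform in $\beta\le\beta_*$.

The linearization of (A.2) is
$$h_1(a)+\tau_1^{-1}\mathrm{Cov}_{\pi_y}(Q(a,\cdot),h_2)=k_1(a),\qquad h_2(b)-\tau_2^{-1}\mathrm{Cov}_{\pi_x}(Q(\cdot,b),h_1)=k_2(b).$$
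Take covariances with $\tau_1h_1$ and $\tau_2h_2$ respectively, and add. The terms containing $Q$ cancel, so $\mathrm{Var}\,h_1+\mathrm{Var}\,h_2\le C\|k\|_\infty^2$. Substituting back gives $\|h\|_\infty\le C\|k\|_\infty$.

The linearization is a compact perturbation of the identity, so it has a uniformly bounded inverse. By the implicit function theorem, the solution is smooth in $s$, with uniformly bounded derivatives of each order. Formula (A.2) then extends it smoothly in the action variable. After multiplication by a cutoff, the equilibrium logits are restrictions of functions $u$ in a bounded subset of the Schwartz space on $\mathbb R^D$, where $D$ is the dimension of $(s,a)$.

*Step 2: Representation.* We use the ridgelet formula; see [20]. The distributional Fourier transform of $\tanh$ equals $\phi(\omega)=-i\pi/\sinh(\pi\omega/2)$ away from $0$. Choose a complex-valued $\chi\in C_c^\infty((1,2))$ with $(2\pi)^D\int\chi(\omega)\phi(\omega)\omega^{-D}\mathrm d\omega=1$, and put
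$$\ell(\theta_1,\theta_2):=\mathrm{Re}\int\chi(\omega)\,\hat u(\omega\theta_1)\,e^{-i\omega\theta_2}\,\mathrm d\omega.$$
These functions lie in a bounded subset of the Schwartz space on $\mathbb R^{D+1}$. Integrating first in $\theta_2$ and then using Fourier inversion gives
$$\iint\ell\,\tanh(\theta_1\cdot v+\theta_2)\,\mathrm d\theta_2\,\mathrm d\theta_1=\mathrm{Re}\iint\chi(\omega)\phi(\omega)\hat u(\omega\theta_1)e^{i\omega\theta_1\cdot v}\,\mathrm d\omega\,\mathrm d\theta_1=u(v).$$

Let $(\theta_1,\theta_2)$ have density $\varpi\propto(1+|\theta_1|^2+\theta_2^2)^{-D-2}$. Given these, let $\theta_0\sim\mathcal N(\ell/\varpi,1)$. The resulting law $\nu$ has $f_\nu=u$ on $S\times A$, and
$$\mathrm{KL}(\nu|\xi)=\mathrm{KL}(\varpi|\mathcal N(0,I))+\frac12\int\frac{\ell^2}\varpi$$
is bounded uniformly in $\beta\le\beta_*$.

For the bounded neurons, let $c_0$ be the Gaussian mean of $|\tanh\theta_0|$. Give $\theta_0$ the conditional density $1+\mathrm{sign}(\theta_0)\,\ell/(c_0R\varpi)$ with respect to $\mathcal N(0,1)$. For large $R$ this lies in $[0,2]$, and the same conclusions hold. ∎

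**Proof of Theorem 2.8.** *Step 1: The schedule.* For $\beta_*=j\in\mathbb N$, let $r_j,\sigma_{*,j},\kappa_j,C_j$ be the constants of Lemma B.1 and Proposition B.2. Start with $\sigma\le\min\{\sigma_{*,1},1/C_1\}$ and raise $\beta$ to 1 at speed $\kappa_1\sqrt\sigma$.

Suppose that $\beta=j$ has been reached. Hold it fixed and decrease $\sigma$ at the speed allowed by (4), until
$$\sigma\le\min\{\sigma_{*,j+1},\,1/C_{j+1},\,1/j\},\qquad|z_t-\bar z_j|\le r_{j+1}/2.$$
This happens in finite time by Lemmas B.1 and C.3. Now (B.4) holds with the constants for $j+1$, and we raise $\beta$ to $j+1$ at speed $\kappa_{j+1}\sqrt\sigma$. Each stage lasts at least one unit of time. Along this schedule, $\beta_t\uparrow\infty$, $\sigma_t\downarrow0$ and $\mathcal E_{\beta_t}(w_t)\le1$.

*Step 2: Removing the policy entropy.* Fix $\zeta$ with bounded logits. Let $U$ be the optimal value against $\zeta$ for the running cost $c+(\tau_1/\beta)\mathrm{KL}(\pi'|\eta)$. Then $\|U\|_\infty\le\|c\|_\infty/(1-\delta)$ and $\beta^{-1}\inf_{\pi'}V_\beta^{\pi',\zeta}\le U$.

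The functions $a\mapsto\int(c+\delta PU)(s,a,b)\,\zeta(\mathrm db|s)$ have a common Lipschitz constant. Since $\eta$ has full support on a compact set, their soft minima at temperature $\tau_1/\beta$ exceed their minima by at most some $\varepsilon_\beta\to0$, uniformly in $s$ and $\zeta$. Iterating the soft Bellman equation (recalled in Lemma C.4), we find that $U$ exceeds the unregularized value of any $(\pi',\zeta)$ by at most $\varepsilon_\beta/(1-\delta)$.

The same argument applies to the other player. Hence
$$\mathcal E^{\rm unreg}(w_t)\le\frac{\mathcal E_{\beta_t}(w_t)}{\beta_t}+\frac{2\varepsilon_{\beta_t}}{1-\delta}\longrightarrow0.\qquad∎$$

**Proof of Theorem 2.9.** Constants in this proof may depend on $\sigma$, but not on $\beta$. The potentials $p,q$ are bounded and Lipschitz in $\theta$. In the bounded-Lipschitz norm they are Lipschitz functions of $(\beta,z)$.

We use variational solutions, whose densities lie in $C_tL^2(\xi)\cap L^2_{t,\rm loc}H^1(\xi)$. For prescribed logits $z_t$, system (6) is linear, with a bounded drift added to the Ornstein–Uhlenbeck drift. It is well posed by Lions' theorem. The energy estimate bounds the squared $L^2(\xi)$ distance between two such solutions by $C\int_0^t|z_s-z_s'|^2\mathrm ds$ on bounded time intervals. Picard iteration then gives a unique global solution of (6).

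*Step 1: Local stability.* We follow the mixed-norm method of [22]. Fix $\beta$ and put $w^*=w^*_{\beta,\sigma}$. Let $\varphi_1=\mathrm d\nu/\mathrm d\nu^*-1$ and $\varphi_2=\mathrm d\mu/\mathrm d\mu^*-1$, with norms in $L^2(\nu^*)$ and $L^2(\mu^*)$. Then $\|\varphi\|^2=\chi^2(w|w^*)$ and $|z-z^*|\le C\|\varphi\|$. For a test function $\psi$,
$$\langle\partial_t\varphi_1,\psi\rangle=-\alpha_\nu\int\nabla\psi\cdot\big(\sigma\nabla\varphi_1+(1+\varphi_1)\nabla(p-p^*)\big)\,\mathrm d\nu^*.$$

The measures $\nu^*,\mu^*$ are bounded perturbations of a Gaussian, so they satisfy a Poincaré inequality uniformly in $\beta$. Let $\psi_1$ solve $\int\nabla\psi_1\cdot\nabla\psi\,\mathrm d\nu^*=\int\varphi_1\psi\,\mathrm d\nu^*$ for all $\psi\in H^1$. Put $\|\varphi_1\|_{-1}:=\|\nabla\psi_1\|\le C\|\varphi_1\|$. Testing with $\psi_1$ and with $\varphi_1$ gives, for $\|\varphi\|\le1$,
$$\frac1{2\alpha_\nu}\frac{\mathrm d}{\mathrm dt}\|\varphi_1\|_{-1}^2\le-\sigma\|\varphi_1\|^2-\int(p-p^*)\,\mathrm d(\nu-\nu^*)+C\|\varphi\|^3,$$
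$$\frac1{2\alpha_\nu}\frac{\mathrm d}{\mathrm dt}\|\varphi_1\|^2\le-\sigma\|\nabla\varphi_1\|^2+C\|\nabla\varphi_1\|\|\varphi\|\le C\|\varphi\|^2.$$
The analogous bounds hold for $\varphi_2$. The two integral terms add up to $(DJ_\beta(z)-DJ_\beta(z^*))[(z-z^*)^-]$. This is non-negative for small $\|\varphi\|$, by (B.2) and $|z^*-\bar z_\beta|\le r/2$.

Consequently
$$\mathcal L:=\frac{\|\varphi_1\|_{-1}^2+\varepsilon\|\varphi_1\|^2}{2\alpha_\nu}+\frac{\|\varphi_2\|_{-1}^2+\varepsilon\|\varphi_2\|^2}{2\alpha_\mu}$$
satisfies $\dot{\mathcal L}\le-(\sigma-C\varepsilon-C\|\varphi\|)\|\varphi\|^2$. Fix $\varepsilon$ small. Since $\mathcal L$ is comparable to $\|\varphi\|^2$, there are $\varrho,\lambda_0>0$ and $C_0\ge1$, independent of $\beta$, such that
$$\|\varphi(0)\|\le\varrho\quad\Longrightarrow\quad\|\varphi(t)\|\le C_0e^{-\lambda_0t}\|\varphi(0)\|.$$

*Step 2: Continuation.* The logits $z^*_\beta$ of $w^*_{\beta,\sigma}$ are continuous in $\beta$. Indeed, they lie in a compact set by Lemma C.3. Any limit point as $\beta'\to\beta$ gives a fixed point within $r/2$ of $\bar z_\beta$, which is unique by (A.1).

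Hence the log-densities of $w^*_{\beta,\sigma}$ with respect to the priors are uniformly continuous in $\beta$ for the supremum norm. For large $n$, a pair within $\chi$-distance $\varrho/2$ of the MNE at level $j\beta_*/n$ is therefore within $\varrho$ of the MNE at the next level. Take $T_0\ge\lambda_0^{-1}\log(2C_0)$. Since $w^*_{0,\sigma}=(\xi,\rho)$, induction over the levels and Step 1 complete the proof. ∎

**Proof of Theorem 2.10.** Let $\hat z_k=(\hat x_k,\hat y_k)$. Define an auxiliary flow $w_t$ by (B.3), where on $[kh,(k+1)h)$ the pair $\hat{\mathcal R}_t$ is the one sampled at step $k$. With $a=1-e^{-\alpha_\nu h}$, its logits satisfy
$$\hat x_k-x_{kh}=\sum_{j<k}\sum_{i=1}^N\frac{a(1-a)^{k-1-j}}N\Big(f(\theta_j^i)-f_{\hat\Psi_{jh}}\Big).$$
For fixed $k$, this is a sum of martingale differences in the Hilbert space $\mathbb H_k:=L^2(\tilde m_k\otimes\eta)$, where
$$\tilde m_k:=\sum_{n\ge0}(\delta e^{4r})^n\,\gamma P^n_{\bar z_{\beta_{kh}}}$$
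is deterministic and has mass $(1-\delta e^{4r})^{-1}$.

A Hilbert-valued martingale starting at zero, with increments bounded by $b_i$, satisfies $\mathbb P(\|M\|\ge u)\le2\exp(-u^2/(2\sum b_i^2))$ [17, Theorem 3.5]. Here $\sum b_i^2\le Ch/N$. By a union bound, with probability at least $1-\epsilon$,
$$\|\hat z_k-z_{kh}\|_{\mathbb H_k}^2\le\Delta:=\frac{Ch}N\log\frac{4K}\epsilon\qquad\text{for all }k\le K.$$

On this event we prove (B.4) at the times $kh$ by induction. It holds at $k=0$. Suppose it holds at time $kh$. Each policy is then at most $e^{2r}$ times the corresponding equilibrium policy, so $m_{z_{kh}}\le\tilde m_k$. Hence $\|\hat z_k-z_{kh}\|_{z_{kh}}^2\le C\Delta$.

During the next step, $z_t$ and $\beta_t$ move by at most $Ch$. By Lemma C.1(i) and (iv), the potentials defining $\hat{\mathcal R}_t$ and $\mathcal R[z_t]$ differ by at most $C(h+\sqrt\Delta)$, uniformly in $\theta$. Hoeffding's lemma gives
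$$\mathrm{KL}(\hat{\mathcal R}_t|\mathcal R[z_t])\le C(h^2+\Delta)/\sigma^2.$$
Since $h=\beta_*/(\kappa\sqrt\sigma K)$, our conditions on $K$ and $N$ make this at most $\kappa\sigma$. Proposition B.2 now yields (B.4) at time $(k+1)h$.

Finally, Lemma B.1 gives $\|\hat z_K-\bar z_{\beta_*}\|^2_{\bar z_{\beta_*}}\le C(\sigma+\Delta)\le C\sigma$. Lemma C.4 concludes the proof. ∎

## B Auxiliary results for the Best Response flow

Let $w,w'$ have finite entropy and logits $z,z'$. The Gibbs form of $\mathcal R[z]$ gives
$$G(w)-\sigma\,\mathrm{KL}(w'|\mathcal R[z])=DJ_\beta(z)[(z-z')^-]+\sigma\mathcal H(w)-\sigma\mathcal H(w').\tag{B.1}$$
If $z,z'$ lie within $r$ of $\bar z_\beta$, we can integrate Lemma C.1(ii) along the segment between them. With Lemma C.1(iii), this gives
$$\big(DJ_\beta(z)-DJ_\beta(z')\big)[(z-z')^-]\ge C^{-1}\|z-z'\|_{z'}^2.\tag{B.2}$$

**Lemma B.1 (A small gap improves localization).** *There are $\sigma_*$ and $C$ with the following property. If $\sigma\le\sigma_*$, $\beta\in[0,\beta_*]$, $|z(w)-\bar z_\beta|\le r$ and $G(w)\le\sigma$, then*
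$$\mathcal H(w)\le H+1,\quad\|z(w)-\bar z_\beta\|_{\bar z_\beta}^2\le C\sigma,\quad|z(w)-\bar z_\beta|\le r/2,\quad\mathcal E_\beta(w)\le C\sigma.$$

*Proof.* Take $w'=\bar w_\beta$ in (B.1). Since $DJ_\beta(\bar z_\beta)=0$, inequality (B.2) gives
$$C^{-1}\|z(w)-\bar z_\beta\|_{\bar z_\beta}^2+\sigma\mathcal H(w)\le\sigma(H+1).$$
This proves the first two bounds. The third follows from Lemma C.3 when $\sigma_*$ is small, and the fourth from Lemma C.4. ∎

We now consider the more general flow
$$\dot\nu_t=\alpha_\nu(\hat\Psi_t-\nu_t),\qquad\dot\mu_t=\alpha_\mu(\hat\Phi_t-\mu_t),\qquad w_0=(\xi,\rho).\tag{B.3}$$
We call it *exact* if $\hat{\mathcal R}_t:=(\hat\Psi_t,\hat\Phi_t)$ equals $\mathcal R[z_t]=(\Psi_t,\Phi_t)$. We call it *$\kappa$-accurate* if $f,g$ are bounded, $\hat{\mathcal R}_t$ is piecewise constant and $\mathrm{KL}(\hat{\mathcal R}_t|\mathcal R[z_t])\le\kappa\sigma_t$.

Let $k_1$ solve $\dot k_1=\alpha_\nu(\mathrm{KL}(\hat\Psi_t|\xi)-k_1)$ with $k_1(0)=0$. Duhamel's formula and convexity give $\mathrm{KL}(\nu_t|\xi)\le k_1(t)$. Put
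$$G_1:=\int p\,\mathrm d\nu_t+\sigma_tk_1+\sigma_t\log\int e^{-p/\sigma_t}\,\mathrm d\xi\ \ge\ \sigma_t\,\mathrm{KL}(\nu_t|\Psi_t).$$
Define $k_2,G_2$ in the same way for the second player, and set
$$W_t:=\frac{\alpha_\nu G_1+\alpha_\mu G_2}\alpha\ \ge\ G(w_t).$$

**Proposition B.2 (Tracking).** *There is $\kappa>0$ such that the following holds. Consider a time interval on which $\beta_t\in[0,\beta_*]$, $\sigma_t\le\sigma_*$, condition (4) holds, and (B.3) is exact or $\kappa$-accurate. If*
$$|z_t-\bar z_{\beta_t}|\le r/2,\qquad W_t\le\sigma_t/2\tag{B.4}$$
*holds at the start of the interval, then it holds throughout. If in addition the flow is exact and $\beta_t,\sigma_t$ are constant, then $\dot W\le-\alpha W$.*

*Proof. Step 1: Differentiation.* Let $L:=D^2J_\beta(z)[\dot z,\cdot]+\dot\beta\,\partial_\beta DJ_\beta(z)$ be the time derivative of $DJ_{\beta_t}(z_t)$. Assumption 2.1 justifies differentiating under the integrals. So $G_1$ is locally Lipschitz and, for almost all $t$,
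$$\dot G_1=-\alpha_\nu G_1+\alpha_\nu\sigma\,\mathrm{KL}(\hat\Psi|\Psi)+L[(x-f_\Psi,0)]+\dot\sigma\big(k_1-\mathrm{KL}(\Psi|\xi)\big).$$
The formula for $\dot G_2$ is analogous, with $-L[(0,y-g_\Phi)]$ as its third term.

Put $e:=\big(\alpha_\nu(f_{\hat\Psi}-f_\Psi),\ \alpha_\mu(g_{\hat\Phi}-g_\Phi)\big)$. Then
$$\big(\alpha_\nu(x-f_\Psi),\ \alpha_\mu(y-g_\Phi)\big)=e-\dot z.$$
For an exact flow $e=0$. For a $\kappa$-accurate flow, Pinsker's inequality gives $|e|^2\le C\kappa\sigma$. Using $G_i\ge0$ and $\dot\sigma k_i\le0$, we obtain
$$\alpha\dot W\le-\alpha^2W+C\sigma\,\mathrm{KL}(\hat{\mathcal R}|\mathcal R[z])+L[(e-\dot z)^-]+C|\dot\sigma|\,\mathcal H(\mathcal R[z]).\tag{B.5}$$

*Step 2: Estimates.* Suppose that $|z_t-\bar z_{\beta_t}|\le r$ and $W_t\le\sigma_t$. By Lemma C.1(i) and (ii),
$$L[(e-\dot z)^-]\le-\frac\tau2\|\dot z\|_z^2+C\|\dot z\|_z\big(|e|+|\dot\beta|\big)+C|e||\dot\beta|.$$

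The measure $\Psi$ minimizes $\int p\,\mathrm d\nu+\sigma\mathrm{KL}(\nu|\xi)$, and this functional vanishes at $\xi$ because $f_\xi=0$. Writing $f_\Psi=x+(\dot x-e_1)/\alpha_\nu$, we get
$$\sigma\,\mathrm{KL}(\Psi|\xi)\le-DJ_\beta(z)[(f_\Psi,0)]\le C\big(\sqrt\sigma+\|\dot z\|_z+|e|\big).$$
Here the term containing $x$ is bounded by Lemma C.1(iv), $DJ_\beta(\bar z_\beta)=0$ and Lemma B.1. The other terms are bounded by Lemma C.1(i). The same estimate holds for $\Phi$.

By (4), both $|\dot\beta|$ and $|\dot\sigma|/\sigma$ are at most $\kappa\sqrt\sigma$. Young's inequality absorbs all the terms linear in $\|\dot z\|_z$. For $\kappa\le1$, (B.5) becomes
$$\dot W\le-\alpha W+C\kappa\sigma.$$
The last term is absent when the flow is exact and $\dot\beta=\dot\sigma=0$.

*Step 3: Invariance.* Choose $\kappa$ with $(C+\frac12)\kappa\le\alpha/2$. While the hypotheses of Step 2 hold,
$$\frac{\mathrm d}{\mathrm dt}\Big(W-\frac\sigma2\Big)\le-\alpha\Big(W-\frac\sigma2\Big).$$
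So $W_t\le\sigma_t/2$, and Lemma B.1 gives $|z_t-\bar z_{\beta_t}|\le r/2$. Both quantities are continuous in $t$, by Lemma C.2. Hence there is no first time at which $W_t=\sigma_t$ or $|z_t-\bar z_{\beta_t}|=r$. ∎

## C Auxiliary results for Markov games

For bounded $\varphi$, the definition of $m_z$ gives
$$\int(\varphi-\delta P_z\varphi)\,\mathrm dm_z=\int\varphi\,\mathrm d\gamma.\tag{C.1}$$
Apply this to $\varphi^2$ and use Jensen's inequality. We obtain the following discounted form of the on-policy contraction in [21]:
$$\|\delta P\varphi\|_{L^2(m_z\otimes\pi\otimes\zeta)}\le\sqrt\delta\,\|\varphi\|_{L^2(m_z)},\qquad\|(I-\delta P_z)^{-1}\varphi\|_{L^2(m_z)}\le\frac{\|\varphi\|_{L^2(m_z)}}{1-\sqrt\delta}.\tag{C.2}$$
These bounds take the place of a concentrability assumption.

The value function $V$ solves $V=\mathcal T(z,V)$, where
$$\mathcal T(z,V):=E[\beta c+\delta PV]+\tau_1\mathrm{KL}(\pi|\eta)-\tau_2\mathrm{KL}(\zeta|\eta).$$
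Bars denote quantities at $\bar z_\beta$. By (3),
$$\mathcal T((x,\bar y),\bar V)-\bar V=\tau_1\mathrm{KL}(\pi_x|\bar\pi),\qquad\mathcal T((\bar x,y),\bar V)-\bar V=-\tau_2\mathrm{KL}(\pi_y|\bar\zeta).$$
The second identity gives $V_\beta^{\bar\pi,\pi_y}\le\bar V$. The first, together with (C.1), gives
$$J_\beta(x,\bar y_\beta)-J_\beta(\bar z_\beta)=\tau_1\int\mathrm{KL}(\pi_x|\bar\pi)\,\mathrm dm_{(x,\bar y_\beta)}.\tag{C.3}$$

**Lemma C.1 (Derivatives of the value).** *We have $DJ_\beta(\bar z_\beta)=0$. Moreover, the following hold uniformly in $\beta\in[0,\beta_*]$, for all $h,k\in Z$.*

*(i) For $z$ in a bounded set, $|DJ_\beta(z)[h]|+|\partial_\beta DJ_\beta(z)[h]|\le C\|h\|_z$ and $|D^2J_\beta(z)[h,k]|\le C\|h\|_z\|k\|_z$.*

*(ii) There is $r\in(0,1]$ such that $D^2J_\beta(z)[h,h^-]\ge\frac\tau2\|h\|_z^2$ whenever $|z-\bar z_\beta|\le r$.*

*(iii) For $t\in[0,1]$, we have $e^{-C|h|}\|h\|_z\le\|h\|_{z+th}\le e^{C|h|}\|h\|_z$.*

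*(iv) For $z,z'$ in a bounded set, $|(DJ_\beta(z')-DJ_\beta(z))[h]|\le C\,|h|\,\|z'-z\|_z$.*

Part (iii) is a self-concordance property in the sense of [2].

*Proof.* Let $Q=\beta c+\delta PV$. Define the advantage $\Gamma_1(s,a)$ by centring $\int Q\,\zeta(\mathrm db|s)+\tau_1x$ under $\pi$. Define $\Gamma_2(s,b)$ by centring $\int Q\,\pi(\mathrm da|s)-\tau_2y$ under $\zeta$. With $V$ held fixed,
$$\partial_h\mathcal T=E[\Gamma_1\tilde h_1+\Gamma_2\tilde h_2],$$
$$\partial_k\partial_h\mathcal T=E\big[(\tau_1+\Gamma_1)\tilde h_1\tilde k_1-(\tau_2-\Gamma_2)\tilde h_2\tilde k_2+Q(\tilde h_1\tilde k_2+\tilde k_1\tilde h_2)\big].$$
Differentiating $V=\mathcal T(z,V)$ in direction $h$ gives $V_h=(I-\delta P_z)^{-1}\partial_h\mathcal T$. Differentiating again and using (C.1), we find
$$DJ_\beta[h]=\int\partial_h\mathcal T\,\mathrm dm_z,\qquad D^2J_\beta[h,k]=\int\Big(\partial_k\partial_h\mathcal T+E[\tilde h\,\delta PV_k]+E[\tilde k\,\delta PV_h]\Big)\mathrm dm_z.$$
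By (3), both advantages vanish at $\bar z_\beta$. Hence $DJ_\beta(\bar z_\beta)=0$.

Let $\Gamma$ be the larger of the essential suprema of $|\Gamma_1|$ and $|\Gamma_2|$. By (C.2), $\|V_h\|_{L^2(m_z)}\le C\Gamma\|h\|_z$. The functions $Q$, $\Gamma_i$ and $\partial_\beta\Gamma_i$ are bounded on bounded sets, and $m_z$ does not depend on $\beta$. The Cauchy–Schwarz inequality and (C.2) now give (i).

For (ii), the mixed derivatives cancel by symmetry:
$$D^2J_\beta[h,h^-]=D^2J_\beta[(h_1,0),(h_1,0)]-D^2J_\beta[(0,h_2),(0,h_2)].$$
For $h=(h_1,0)$ we have $\|V_h\|_{L^2(m_z)}\le\Gamma\|h\|_z/(1-\sqrt\delta)$. Therefore
$$D^2J_\beta[h,h]\ge\Big(\tau_1-\Gamma-\frac{2\sqrt\delta\,\Gamma}{1-\sqrt\delta}\Big)\|h\|_z^2\ge\Big(\tau_1-\frac{4\Gamma}{1-\delta}\Big)\|h\|_z^2.$$
The second player is treated in the same way. The advantages are Lipschitz in $z$ on bounded sets, and the $\bar z_\beta$ are uniformly bounded by Lemma C.2. So $\Gamma\le C|z-\bar z_\beta|$ when $|z-\bar z_\beta|\le1$. Choosing $r$ with $Cr\le\tau(1-\delta)/8$ proves (ii).

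For (iii), put $\psi=E[\tilde h^2]$ and $U=(I-\delta P_z)^{-1}\psi$, so that $\|h\|_z^2=\int U\,\mathrm d\gamma$. Differentiating as above,
$$\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\|h\|_{z+th}^2=\int\Big(E[\tilde h_1^3+\tilde h_2^3]+E[\tilde h\,\delta PU]\Big)\mathrm dm_z.$$
Since $\psi\le2|h|^2$, (C.2) gives $\|U\|_{L^2(m_z)}\le C|h|\|h\|_z$. The derivative is thus at most $C|h|\|h\|_z^2$ in absolute value, with $C$ depending only on $\delta$. This holds at every $z$, so Gronwall's lemma gives (iii).

Finally, integrating the second bound in (i) along the segment from $z$ to $z'$ and using (iii) gives (iv). ∎

**Lemma C.2 (The equilibrium path).** *We have $|\bar z_\beta-\bar z_{\beta'}|\le C|\beta-\beta'|$ and $\bar z_0=0$.*

*Proof.* Consider any QREs $(\pi,\zeta)$ and $(\pi',\zeta')$ at scales $\beta$ and $\beta'$. By (3), $V(s)$ is the value of the regularized one-stage game with kernel $Q(s,\cdot,\cdot)$. Hence $\|V-V'\|_\infty\le\|Q-Q'\|_\infty$, which gives
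$$\|Q-Q'\|_\infty\le|\beta-\beta'|\,\|c\|_\infty/(1-\delta).$$
The pair $(\eta,\eta)$ is a QRE at scale 0 with $Q=0$. So the kernels $Q$ are bounded uniformly in $\beta\le\beta_*$.

Fix $s$ and use bilinear notation for integration against the two policies. By (3),
$$\tau_1\langle x-x',\pi-\pi'\rangle+\tau_2\langle y-y',\zeta-\zeta'\rangle=-(\pi-\pi')(Q-Q')\zeta'+\pi'(Q-Q')(\zeta-\zeta').$$
The left side is a weighted sum of symmetrized relative entropies. Pinsker's inequality gives $\|\pi-\pi'\|_1+\|\zeta-\zeta'\|_1\le C\|Q-Q'\|_\infty$. Substituting in (3) bounds the difference of the centred logits. Comparison with $(\eta,\eta)$ shows that $\bar z_0=0$. ∎

**Lemma C.3 (Compactness).** *Fix $H'<\infty$. On $\{\mathcal H\le H'\}$, the logits are uniformly bounded everywhere, and $w\mapsto z(w)\in Z$ is continuous for total variation and has relatively compact range. If $\mathcal H(w_n)\le H'$ and $\beta_n\in[0,\beta_*]$, then*
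$$\|z(w_n)-\bar z_{\beta_n}\|_{\bar z_{\beta_n}}\to0\quad\Longrightarrow\quad|z(w_n)-\bar z_{\beta_n}|\to0.$$

*Proof.* The entropy inequality gives, for $t,M>0$,
$$t\int_{|\theta|>M}\Lambda\,\mathrm d\nu\le H'+\log\int\exp\big(t\Lambda\mathbf 1_{|\theta|>M}\big)\,\mathrm d\xi.$$
Taking first $t$ and then $M$ large makes the tail of the integral defining $f_\nu$ uniformly small. The remaining part is continuous in total variation. It lies in the closed convex hull of the compact set $\{0\}\cup f(\{|\theta|\le M\})$, which is compact by Mazur's theorem. The same holds for $g_\mu$. This proves the first assertions.

For the last one, pass to any subsequence along which $z(w_n)\to z$ and $\beta_n\to\beta$. By Lemma C.2 and continuity of $(z,h)\mapsto\|h\|_z$, we get $\|z-\bar z_\beta\|_{\bar z_\beta}=0$. Hence $z=\bar z_\beta$. ∎

**Lemma C.4 (Exploitability is quadratic).** *If $x,y$ are bounded by $M$ everywhere and $\beta\in[0,\beta_*]$, then*
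$$\mathcal E_\beta(\pi_x,\pi_y)\le C_M\|z-\bar z_\beta\|_{\bar z_\beta}^2.$$

The norm on the right uses only the equilibrium occupancy measure, although a deviating player may visit states with very different frequencies.

*Proof.* Let $\zeta=\pi_y$ and $U=\inf_{\pi'}V_\beta^{\pi',\zeta}$. By dynamic programming for entropy-regularized MDPs with bounded cost [10, Theorem 2.1], $U$ is the unique bounded solution of
$$U(s)=-\tau_2\mathrm{KL}(\zeta(\cdot|s)|\eta)-\tau_1\log\int\exp\Big(-\frac1{\tau_1}\int(\beta c+\delta PU)\,\zeta(\mathrm db|s)\Big)\eta(\mathrm da).$$
Put $\Delta:=\bar V-U$. Since $U\le V_\beta^{\bar\pi,\zeta}\le\bar V$, we have $0\le\Delta\le C_M$. Comparing with (3) gives
$$e^{\Delta(s)/\tau_1}=\int\exp\Big(\frac1{\tau_1}\Big[\varepsilon(s,a)+\delta\int P\Delta\;\zeta(\mathrm db|s)\Big]\Big)\bar\pi(\mathrm da|s),$$
where
$$\varepsilon(s,a):=\tau_2\mathrm{KL}(\zeta|\bar\zeta)(s)-\int\Big(\bar Q(s,a,b)-\int\bar Q(s,a',b)\,\bar\pi(\mathrm da'|s)\Big)(\zeta-\bar\zeta)(\mathrm db|s).$$

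Let $v(s)^2$ be the variance of $y-\bar y$ under $\bar\zeta(\cdot|s)$. The logits are bounded, so $\|\mathrm d\zeta/\mathrm d\bar\zeta-1\|_{L^2(\bar\zeta)}\le Cv$ and $\mathrm{KL}(\zeta|\bar\zeta)\le Cv^2$. It follows that $|\varepsilon|\le Cv$ and $\int\varepsilon\,\mathrm d\bar\pi\le Cv^2$. With $\ell:=e^{\varepsilon/\tau_1}\,\mathrm d\zeta/\mathrm d\bar\zeta$, we obtain
$$\bar E[\ell]\le1+Cv^2,\qquad\bar E[(\ell-1)^2]\le Cv^2.$$

Set $\psi:=e^{\Delta/\tau_1}-1\ge0$. By Jensen's inequality,
$$\exp\Big(\frac\delta{\tau_1}\int P\Delta\,\mathrm d\zeta\Big)\le1+\delta\int P\psi\,\mathrm d\zeta.$$
Therefore $1+\psi\le\bar E[\ell(1+\delta P\psi)]$. By the Cauchy–Schwarz inequality,
$$\psi-\delta P_{\bar z}\psi\le Cv^2+Cv\,\big(\bar E[(\delta P\psi)^2]\big)^{1/2}.\tag{C.4}$$

Since $v$ and $\psi$ are bounded, the right side of (C.4) is at most $Cv$. Thus $0\le\psi\le C(I-\delta P_{\bar z})^{-1}v$, and (C.2) gives $\|\psi\|_{L^2(m_{\bar z})}\le C\|v\|_{L^2(m_{\bar z})}$. Now integrate (C.4) against $m_{\bar z}$ and use (C.1) and (C.2) once more:
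$$\int\Delta\,\mathrm d\gamma\le\tau_1\int\psi\,\mathrm d\gamma\le C\|v\|_{L^2(m_{\bar z})}^2.$$
The symmetric argument bounds $\sup_{\zeta'}V_\beta^{\pi_x,\zeta'}(\gamma)-\bar V(\gamma)$ in terms of the variance of $x-\bar x$. Adding the two bounds proves the lemma. ∎
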